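\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Alg}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RE}{\epsilon_{\mathrm{RE}}}

\title{On the Reuse Error Bound in Off-Policy Reinforcement Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling (IS) estimates the return of a policy from trajectories collected by another one. When the same trajectories also train the policy, the estimate can be biased. Ying et al.\ bounded the resulting Reuse Error with high probability, for every algorithm and every policy class, by a PAC-Bayes argument on a re-sampled replay buffer. In this paper, we give a short proof of their theorem. We split the error at the expected return of the behavior policy. Two of the three resulting terms satisfy deterministic bounds, and the third is the deviation of a sample mean that does not involve the trained policy. Written out from first principles, the proof takes less than a page and gives a strictly smaller bound. We further show that the three constants in this bound are optimal, and that the same proof covers replay buffers filled by adaptively chosen behavior policies.
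\end{abstract}

\section{Introduction}
Off-policy algorithms save samples by learning from a replay buffer of past trajectories. To evaluate a new policy on this buffer, one usually re-weights each return by a likelihood ratio~\citep{precup}. The standard guarantees for this estimate concern a policy fixed in advance, whereas a trained policy is a function of the buffer itself.

\citet{ying} call the evaluation error of such a policy the \emph{Reuse Error}. Their main result, Theorem~4 of that paper, bounds it in terms of two quantities: the KL divergence $\epsilon_1$ between the trajectory distributions of the trained and behavior policies, and the average distance $\epsilon_2$ of the importance weights from one. The bound places no restriction on the algorithm or the policy class, and it motivates their BIRIS regularizer. To handle the dependence between the policy and the data, their proof draws a second buffer from the trained policy and applies PAC-Bayes techniques to the pair of buffers.

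In this work, we show that this dependence needs no probabilistic treatment. Once the expected return of the behavior policy is added and subtracted, the trained policy appears only in terms that can be bounded for every policy and every buffer. What remains is to estimate the mean of one fixed random variable in $[0,1]$. Our contributions are as follows:
\begin{itemize}
\item We give a short, self-contained proof of the bound of \citet{ying} under its original assumptions. The proof also removes the $\log m$ term, where $m$ is the buffer size, and lowers the large-sample limit from $\sqrt{\epsilon_1}+\epsilon_2$ to $\sqrt{\epsilon_1/2}+\epsilon_2$ (See Theorem~\ref{thm:main}).
\item We show that none of the three constants produced by this proof can be lowered (See Theorem~\ref{thm:sharp}).
\item We extend the bound to behavior policies that change with the data collected so far (See Theorem~\ref{thm:adaptive}).
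\end{itemize}

\section{Related Work}

\paragraph{Off-policy Evaluation and Sample Reuse.}
Confidence bounds for a fixed target policy are available for ordinary IS~\citep{thomas} and for self-normalized IS~\citep{kuzborskij}. For learned policies, PAC-Bayes bounds based on a prior over policies have been developed for regularized IS~\citep{aouali}. The bias caused by reusing trajectories has also been studied in the convergence analysis of policy gradient methods~\citep{lin}. The closest work is that of \citet{ying}, whose proof is the only earlier proof of their bound that we know of. We keep their first step, which replaces the importance weights by one at the cost of $\epsilon_2$, and replace the rest of their argument.

\paragraph{Concentration and Change of Measure.}
All of our tools are classical. The exponential moment bound and the tail bound that we use are due to \citet{hoeffding}. The comparison of two means through their KL divergence is a form of Pinsker's inequality. Deriving it from the exponential moment bound is the standard transportation argument, which rests on the easy half of the Donsker--Varadhan formula. Our proofs of these facts are the textbook ones~\citep[Chapters~2 and~4]{blm}. Pinsker's inequality is routinely used to compare policies in trust-region methods, with or without sample reuse~\citep{schulman,queeney}, and the transportation argument underlies information-theoretic bounds on selection bias~\citep{russo,xu}. Our contribution is the observation that these tools, applied to the return of a single trajectory, already imply the Reuse Error bound.

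\section{Preliminary}
We follow the notation of \citet{ying}. In a Markov Decision Process, each policy $\pi$ induces a distribution $p^\pi$ on the space $\Gamma$ of trajectories. A trajectory $\tau$ has discounted return $R(\tau)$, and the expected return of $\pi$ is $J(\pi)=\E_{\tau\sim\pi}[R(\tau)]$.

The replay buffer $\B=\{\tau_i\}_{i=1}^m$ is collected by a behavior policy $\hat\pi$. The importance weights and the IS estimate of $J(\pi)$ are
\begin{equation}\label{eq:is}
w_i(\pi)=\frac{p^\pi(\tau_i)}{p^{\hat\pi}(\tau_i)},\qquad
\hat J_\B(\pi)=\frac1m\sum_{i=1}^m w_i(\pi)R(\tau_i).
\end{equation}
We measure how far $\pi$ is from $\hat\pi$, on the whole of $\Gamma$ and on the buffer, by
\begin{equation}\label{eq:eps}
\epsilon_1(\pi)=\KL[p^\pi\,\|\,p^{\hat\pi}]\in[0,\infty],\qquad
\epsilon_2(\pi)=\frac1m\sum_{i=1}^m|1-w_i(\pi)|.
\end{equation}
If $\Gamma$ is uncountable, any version of the likelihood ratio may be used, since we only need the same numbers $w_i(\pi)$ to appear in Eq.~\eqref{eq:is} and Eq.~\eqref{eq:eps}. Logarithms are natural. Throughout, $\delta\in(0,1)$ and $m\ge2$; the latter is needed for the original bound to be defined.

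\section{Reuse Error}
In this section, we first state the bound and give the decomposition behind it. Then, we compare our proof with the original one. Finally, we discuss tightness and adaptive data collection, neither of which is needed for the main proof.

\subsection{High Probability Bound for Reuse Error}
Given a policy class $\mathcal H$, an off-policy algorithm is any map $\Alg:\mathcal H\times\Gamma^m\to\mathcal H$ from an initial policy and a buffer to a trained policy.

\begin{definition}[Reuse Error, \citealp{ying}]
The Reuse Error of $\Alg$ at the initial policy $\pi_0$ and the buffer $\B$ is
\begin{equation}
\RE(\Alg,\pi_0,\B)=\hat J_\B(\pi)-J(\pi),\qquad\text{where }\pi=\Alg(\pi_0,\B).
\end{equation}
\end{definition}

\begin{theorem}[High-Probability Bound, Proof in Appendix~\ref{app:main}]\label{thm:main}
Suppose that $0\le R(\tau)\le1$ for all $\tau$, and that $\tau_1,\dots,\tau_m$ are drawn independently from $p^{\hat\pi}$. With probability at least $1-\delta$, simultaneously for all policies $\pi$,
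\begin{align}
|\hat J_\B(\pi)-J(\pi)|
&\le\sqrt{\frac{\epsilon_1(\pi)}2}+\sqrt{\frac{\log(2/\delta)}{2m}}+\epsilon_2(\pi)\label{eq:new}\\
&\le\sqrt{\frac{m\,\epsilon_1(\pi)+\log(m^2/\delta)}{m-1}}+\epsilon_2(\pi).\label{eq:old}
\end{align}
In particular, for every $\Alg$ and $\pi_0$, both expressions evaluated at $\pi=\Alg(\pi_0,\B)$ bound $|\RE(\Alg,\pi_0,\B)|$.
\end{theorem}

The bound~\eqref{eq:old} at $\pi=\Alg(\pi_0,\B)$ is exactly Theorem~4 of \citet{ying}. Our proof rests on the following identity, in which $\bar R=\frac1m\sum_{i=1}^mR(\tau_i)$ is the unweighted average return:
\begin{equation}\label{eq:split}
\hat J_\B(\pi)-J(\pi)
=\underbrace{\hat J_\B(\pi)-\bar R}_{\text{re-weighting}}
\;+\;\underbrace{\bar R-J(\hat\pi)}_{\text{sampling}}
\;+\;\underbrace{J(\hat\pi)-J(\pi)}_{\text{policy shift}}.
\end{equation}
In absolute value, the first term is at most $\epsilon_2(\pi)$ by the triangle inequality, and the third is at most $\sqrt{\epsilon_1(\pi)/2}$ by Pinsker's inequality. Both estimates hold for every policy and every buffer, so it does not matter how $\pi$ was chosen. The second term does not contain $\pi$, and Hoeffding's inequality bounds it by $\sqrt{\log(2/\delta)/(2m)}$ with probability at least $1-\delta$. This gives~\eqref{eq:new}, and~\eqref{eq:old} follows from $\sqrt{x/2}+\sqrt{y/2}\le\sqrt{x+y}$. Appendix~\ref{app:main} writes out these steps, including proofs of both named inequalities in the form that we need.

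\subsection{Comparison with the PAC-Bayes Proof}
Both proofs begin by separating the re-weighting term, and they differ in how they bound $\bar R-J(\pi)$. \citet{ying} represent $J(\pi)$ by a second buffer of $m$ trajectories drawn from $\pi$. They square the difference of the two buffer averages and change measure on $\Gamma^m$, which costs $m\epsilon_1$ and leaves the exponential moment of a square. They then decouple the two buffers, apply Hoeffding's inequality to each, and turn the tail bounds into moment bounds by a lemma of \citet{mcallester}. Markov's inequality finally turns the result back into a tail bound.

Our proof needs no second buffer, no change of measure on a product space, and no exponential moment of a square, and hence no conversion from tails to moments. Hoeffding's inequality, which the original proof also uses, is applied once and supplies the only event that is needed. The only change of measure is one application of Jensen's inequality to a single trajectory.

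The decomposition also explains the shape of the original bound. The term $m\epsilon_1/(m-1)$ does not vanish as $m$ grows because it bounds the policy shift, in which no averaging takes place. The term $\log m^2$ comes from the two conversions of tails into moments, and it disappears with them.

\subsection{Tightness and Adaptive Replay Buffers}
Bounding the three terms of Eq.~\eqref{eq:split} separately may look wasteful. However, no argument can give better constants in a bound of this form.

\begin{theorem}[Optimality of the Constants, Proof in Appendix~\ref{app:sharp}]\label{thm:sharp}
Let $a,b,c\ge0$ be constants. Suppose that for every environment with returns in $[0,1]$, and all $\hat\pi,\mathcal H,\Alg,\pi_0,m,\delta$, the policy $\pi=\Alg(\pi_0,\B)$ satisfies
\begin{equation}\label{eq:abc}
|\RE(\Alg,\pi_0,\B)|\le a\sqrt{\epsilon_1(\pi)}+b\sqrt{\frac{\log(2/\delta)}m}+c\,\epsilon_2(\pi)
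\end{equation}
with probability at least $1-\delta$ over an i.i.d.\ buffer. Then $a\ge1/\sqrt2$, $b\ge1/\sqrt2$ and $c\ge1$.
\end{theorem}

In practice, the buffer is filled by successive iterates of the algorithm, so its trajectories are neither independent nor identically distributed. Since independence enters our proof only through the sampling term, this case is also covered.

\begin{theorem}[Adaptive Replay Buffers, Proof in Appendix~\ref{app:adaptive}]\label{thm:adaptive}
Suppose that $0\le R(\tau)\le1$ for all $\tau$. Let $(\mathcal F_i)_{i=0}^m$ be a filtration such that the behavior policy $\hat\pi_i$ is $\mathcal F_{i-1}$-measurable, and $\tau_i$ is $\mathcal F_i$-measurable with conditional distribution $p^{\hat\pi_i}$ given $\mathcal F_{i-1}$. Then the conclusion of Theorem~\ref{thm:main} holds with
\begin{equation}
w_i(\pi)=\frac{p^\pi(\tau_i)}{p^{\hat\pi_i}(\tau_i)},\qquad
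\epsilon_1(\pi)=\frac1m\sum_{i=1}^m\KL[p^\pi\,\|\,p^{\hat\pi_i}],
\end{equation}
and with $\hat J_\B$ and $\epsilon_2$ formed from these weights.
\end{theorem}

\section{Conclusion}
In this paper, we prove the Reuse Error bound of \citet{ying} from two deterministic estimates and the concentration of one sample mean. The bound holds for arbitrary algorithms because the event on which it holds does not depend on the trained policy. The same argument yields optimal constants and applies to adaptively collected replay buffers.

\section*{Ethical Statement}
This work is purely mathematical and uses no data or human subjects.

\appendix

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use one classical lemma, whose proof we include.

\begin{lemma}[\citealp{hoeffding}]\label{lem}
If $Y$ takes values in $[0,1]$, then $\E\,e^{\lambda(Y-\E Y)}\le e^{\lambda^2/8}$ for all $\lambda\in\mathbb R$.
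\end{lemma}

\begin{proof}
Since $Y$ is bounded, $\psi(\lambda)=\log\E\,e^{\lambda(Y-\E Y)}$ is smooth, and $\psi(0)=\psi'(0)=0$. Let $\E_\lambda$ denote expectation after re-weighting by $e^{\lambda Y}/\E\,e^{\lambda Y}$. Then
$\psi''(\lambda)=\E_\lambda[Y^2]-(\E_\lambda Y)^2\le\E_\lambda[(Y-\tfrac12)^2]\le\tfrac14$,
so $\psi(\lambda)\le\lambda^2/8$ by Taylor's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $X(\tau)=R(\tau)-J(\hat\pi)$, so that $\E_{\tau\sim\hat\pi}[e^{\lambda X}]\le e^{\lambda^2/8}$ by Lemma~\ref{lem}. We bound the three terms of Eq.~\eqref{eq:split} in turn.

\medskip\noindent\emph{Re-weighting.} For every policy $\pi$ and every buffer, $0\le R\le1$ gives
\begin{equation}\label{eq:t1}
|\hat J_\B(\pi)-\bar R|=\Big|\frac1m\sum_{i=1}^m(w_i(\pi)-1)R(\tau_i)\Big|\le\epsilon_2(\pi).
\end{equation}

\noindent\emph{Sampling.} Let $t=\sqrt{\log(2/\delta)/(2m)}$. For either sign, Markov's inequality and independence give
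\begin{equation}\label{eq:t2}
P\Big(\pm\sum_{i=1}^mX(\tau_i)>mt\Big)
\le e^{-4mt^2}\,\E\prod_{i=1}^me^{\pm4tX(\tau_i)}
\le e^{-4mt^2}e^{2mt^2}=\frac\delta2.
\end{equation}
Hence the event $G=\{|\bar R-J(\hat\pi)|\le t\}$ has probability at least $1-\delta$.

\medskip\noindent\emph{Policy shift.} Let $\pi$ be any policy and $\Delta=J(\pi)-J(\hat\pi)=\E_{\tau\sim\pi}[X]$. If $\epsilon_1(\pi)<\infty$, then the density $w=dp^\pi/dp^{\hat\pi}$ exists, it is positive $p^\pi$-almost surely, and $\epsilon_1(\pi)=\E_{\tau\sim\pi}[\log w]$. By Jensen's inequality, for every $\lambda\in\mathbb R$,
\begin{equation}
\lambda\Delta-\epsilon_1(\pi)
=\E_{\tau\sim\pi}\Big[\log\frac{e^{\lambda X}}w\Big]
\le\log\E_{\tau\sim\pi}\Big[\frac{e^{\lambda X}}w\Big]
=\log\E_{\tau\sim\hat\pi}\big[e^{\lambda X}\mathbf 1_{\{w>0\}}\big]
\le\frac{\lambda^2}8.
\end{equation}
The choice $\lambda=4\Delta$ gives $2\Delta^2\le\epsilon_1(\pi)$, which is also true when $\epsilon_1(\pi)=\infty$. Thus every policy satisfies
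\begin{equation}\label{eq:t3}
|J(\pi)-J(\hat\pi)|\le\sqrt{\epsilon_1(\pi)/2}.
\end{equation}

The event $G$ does not depend on $\pi$. On $G$, substituting~\eqref{eq:t1} and~\eqref{eq:t3} into Eq.~\eqref{eq:split} therefore proves~\eqref{eq:new} for all policies at once, including $\Alg(\pi_0,\B)$. Finally, $\sqrt{x/2}+\sqrt{y/2}\le\sqrt{x+y}$ and $m\ge2$ give
\begin{equation}
\sqrt{\frac{\epsilon_1(\pi)}2}+\sqrt{\frac{\log(2/\delta)}{2m}}
\le\sqrt{\frac{m\,\epsilon_1(\pi)+\log(2/\delta)}m}
\le\sqrt{\frac{m\,\epsilon_1(\pi)+\log(m^2/\delta)}{m-1}},
\end{equation}
which proves~\eqref{eq:old}. The last inequality is strict whenever $\epsilon_1(\pi)$ is finite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
Consider an environment with one initial state, which terminates after a single action $(u,r)\in\{1,\dots,m^2\}\times\{0,1\}$. Let $\hat\pi$ be uniform, and let $\mathcal H$ contain all policies. At most $m$ labels $u$ occur in $\B$. Let $S$ consist of the $m^2-m$ smallest labels that do not occur, and put $q=|S|/m^2=1-1/m$.

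\medskip\noindent\emph{The constant $a$.} Let the reward of $(u,r)$ be $r$, and fix $\eta\in(0,1)$. Let the algorithm output
\begin{equation}
\pi(u,r)=\frac{1+\eta(1-2r)\mathbf 1_{\{u\in S\}}}{2m^2}.
\end{equation}
All weights on the buffer equal one, so $\epsilon_2(\pi)=0$ and $\hat J_\B(\pi)=\bar R$. Moreover, $J(\pi)=(1-q\eta)/2$ and $\epsilon_1(\pi)=q\,k(\eta)$, where
\begin{equation}
k(\eta)=\frac{1+\eta}2\log(1+\eta)+\frac{1-\eta}2\log(1-\eta)=\frac{\eta^2}2+O(\eta^4).
\end{equation}
Take $\delta=1/2$ and let $m\to\infty$. The left side of~\eqref{eq:abc} tends to $\eta/2$ in probability, while the right side is deterministic and tends to $a\sqrt{k(\eta)}$. Hence $\eta/2\le a\sqrt{k(\eta)}$, and letting $\eta\to0$ gives $a\ge1/\sqrt2$.

\medskip\noindent\emph{The constant $b$.} Keep the same reward and let the algorithm output $\hat\pi$. Then $\epsilon_1=\epsilon_2=0$ and $\RE=\bar R-\frac12$. By the central limit theorem, $2\sqrt m\,\RE$ converges in distribution to a standard normal variable $Z$. Thus~\eqref{eq:abc} implies
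\begin{equation}
P\big(|Z|>2b\sqrt{\log(2/\delta)}\big)\le\delta\qquad\text{for all }\delta\in(0,1).
\end{equation}
This rules out $b=0$. Since $\log P(|Z|>x)\sim-x^2/2$ as $x\to\infty$, letting $\delta\to0$ gives $2b^2\ge1$.

\medskip\noindent\emph{The constant $c$.} We use a finite version of the example in Appendix~C of \citet{ying}. Let every reward be $1$, and let the algorithm output the uniform policy $\pi$ on $S\times\{0,1\}$. All weights on the buffer vanish, so $\hat J_\B(\pi)=0$, $J(\pi)=1$ and $\epsilon_2(\pi)=1$, while $\epsilon_1(\pi)=\log(1/q)$. Taking $\delta=1/2$ and $m\to\infty$ in~\eqref{eq:abc} gives $c\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}
\begin{proof}
In Eq.~\eqref{eq:split}, replace $J(\hat\pi)$ by $\bar J=\frac1m\sum_{i=1}^mJ(\hat\pi_i)$. The estimate~\eqref{eq:t1} is unchanged.

For the sampling term we use the usual martingale argument~\citep{hoeffding,azuma}. Put $X_i=R(\tau_i)-J(\hat\pi_i)$. Lemma~\ref{lem} gives $\E[e^{\lambda X_i}\mid\mathcal F_{i-1}]\le e^{\lambda^2/8}$, and conditioning successively on $\mathcal F_{m-1},\dots,\mathcal F_0$ gives $\E\prod_{i=1}^me^{\lambda X_i}\le e^{m\lambda^2/8}$. Hence~\eqref{eq:t2} holds with $X_i$ in place of $X(\tau_i)$, and $|\bar R-\bar J|\le\sqrt{\log(2/\delta)/(2m)}$ with probability at least $1-\delta$.

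For the policy shift, note that~\eqref{eq:t3} holds for every pair of policies. By the concavity of the square root,
\begin{equation}
|\bar J-J(\pi)|\le\frac1m\sum_{i=1}^m\sqrt{\frac{\KL[p^\pi\,\|\,p^{\hat\pi_i}]}2}\le\sqrt{\frac{\epsilon_1(\pi)}2}.
\end{equation}
Adding the three estimates gives~\eqref{eq:new}, and~\eqref{eq:old} follows as before.
\end{proof}

\end{document}
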